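# THE MINIMAX RATE OF ACTOR-CRITIC WITH MOVING-SUPPORT POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of actor-critic (AC) on continuous actions requires the policy to be Lipschitz in total variation. Its examples are uniform, truncated Gaussian and Beta noise around a learned mean. The supports of these policies move with the parameter, so they violate the bounded-score condition that the analysis also needs. We ask what rate such location policies admit with no condition on the score. When the average reward is smooth and the action values are Lipschitz, the minimax on-policy rate for the squared gradient after $T$ transitions is $\widetilde\Theta(T^{-2/5})$, rather than $T^{-1/2}$. An AC method attains it on one trajectory by replacing the score with a difference of two Barker acceptance probabilities. The lower bound holds for uniform noise and covers every on-policy learner with unlimited replay and polynomially many evaluations of the mean. Placing an occasional action on the boundary of the support restores $\widetilde{\mathcal O}(T^{-1/2})$.

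## 1 INTRODUCTION

*Provable Convergence of Single-Timescale Neural Actor-Critic in Continuous Spaces* (Anonymous), called the source paper below, gives the rate $\widetilde{\mathcal O}(T^{-1/2})$ up to critic errors. To handle continuous actions it introduces the condition

$$d_{TV}(\pi_\theta(\cdot|s),\pi_{\theta'}(\cdot|s))\le L_\pi\|\theta-\theta'\|. \tag{1}$$

Its Proposition 4.8 motivates (1) with **location policies** $a=\bar\mu_\theta(s)+X$, where the noise $X$ has compact support.

Its theorem does not cover these policies, because it also assumes $\|\nabla\log\pi_\theta\|\le B$. That bound gives $\pi_{\theta'}\ge e^{-B\|\theta-\theta'\|}\pi_\theta$, which already implies (1) and forces a common support. No nonempty compact set is invariant under a nonzero translation. The difficulty is real: with uniform noise the score vanishes almost surely, and the standard actor never moves. (Truncation to a fixed interval is not affected.)

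**Which rate does (1) give for location policies once the score conditions are dropped?** Table 1 summarizes our answer.

Table 1: Rates for $\|\nabla J\|^2$, up to logarithmic factors. The starred entry is the limit of what generic heavy-tailed optimization gives from the moments of the score.

| Noise | Score-based theory | Our upper bound | Our lower bound |
|---|---|---|---|
| Worst case under (1) | none | $T^{-2/5}$ | $T^{-2/5}$ |
| Uniform, truncated Gaussian | none (biased update) | $T^{-2/5}$ | $T^{-2/5}$ |
| Beta$(p,p)$, $1<p<2$ | $T^{-2(p-1)/(3p-2)}$ (\*) | $T^{-2p/(3p+2)}$ | $T^{-2p/(2p+3)}$ |
| Finite Fisher information | $T^{-1/2}$ | $T^{-1/2}$ | not studied |

### 1.1 Main Contributions

- We construct a replacement for the score with bias $\mathcal O(h)$ and second moment $\mathcal O(1/h)$ for every noise law that is Lipschitz in total variation under shifts. The density need not be continuous. This gives the rate $\widetilde{\mathcal O}(T^{-2/5})$.
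- We prove a matching lower bound for all on-policy learners. It counts only environment transitions, so clipping, momentum, variance reduction and replay cannot improve the exponent.
- We separate on-policy from off-policy sampling by a polynomial factor. For uniform noise, choosing one action in every $\mathcal O(\log T)$ steps improves the exponent from $2/5$ to $1/2$.

**Notation.** Unmarked norms are Euclidean or spectral, and $t_+=\max\{t,0\}$. Positive constants $c,C$ may change between lines. They may depend on the action dimension and the constants in the assumptions, but not on $T$ or the dimension of $\theta$. A tilde hides logarithmic factors.

## 2 PRELIMINARIES

**Markov Decision Process.** The state space $\mathcal S$ is standard Borel, actions lie in $\mathbb R^d$, the kernel is $\mathcal P$, and $|r|\le U_r$. A policy $\pi_\theta$ has stationary state law $\mu_\theta$ and average reward $J(\theta)=\mathbb E_{\mu_\theta,\pi_\theta}r(s,a)$. Its value functions are

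$$Q_\theta(s,a)=\sum_{t\ge0}\mathbb E_\theta[r_t-J(\theta)\mid s_0=s,a_0=a],\qquad V_\theta(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}Q_\theta(s,a).$$

They satisfy $Q_\theta=r-J(\theta)+\mathcal PV_\theta$.

**Actor-Critic.** Let $X$ have a known density $f$, and let $\nabla\bar\mu_\theta(s)$ be the transposed Jacobian of the mean. The usual actor multiplies a temporal-difference (TD) error by the score $-\nabla\bar\mu_\theta(s)\nabla\log f(X)$. If $f$ jumps, this omits a boundary term. If $f$ vanishes too steeply at the edge of its support, the score has infinite variance.

## 3 THE BARKER ACTOR-CRITIC ALGORITHM

### 3.1 A Replacement for the Score

For $h>0$, with the convention $0/0=0$, define $\psi_h:\mathbb R^d\to\mathbb R^d$ by

$$\kappa_v(x)=\frac{f(x)-f(x+v)}{f(x)+f(x+v)},\qquad \psi_{h,i}(x)=\frac{\kappa_{he_i}(x)-\kappa_{-he_i}(x)}{h}.$$

Here $(1-\kappa_v(x))/2$ is the probability with which the rule of Barker (1965) accepts a move from $x$ to $x+v$. Where $f$ is smooth and positive, $\psi_h\to-\nabla\log f$ as $h\to0$. For uniform noise on $[-1,1]$, $\psi_h$ equals $\pm1/h$ within distance $h$ of $\pm1$ and vanishes in between.

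### 3.2 Algorithm Design

The critic $\widehat V(\omega;s)$ has parameters in a ball $\mathcal B$ of constant radius. Using the constants of Assumption 4.2 below, set

$$\tau=\min\{i\ge1:C_0\rho^{i-1}\le T^{-2}\}=\mathcal O(\log T),\qquad K=\lfloor T/(2\tau)\rfloor.$$

**Algorithm 1** Barker Actor-Critic

**Input:** $\theta_0$, $\omega_0\in\mathcal B$, $|\eta_0|\le U_r$, stepsizes $\alpha,\beta$, width $h$, and lookahead $\nu\in\{1,\tau\}$.

For $k=0,\dots,K-1$:

1. Continue the trajectory for $2\tau$ steps under $\pi_{\theta_k}$. Let $t=(2k+1)\tau$ and $X_t=a_t-\bar\mu_{\theta_k}(s_t)$.
2. $\delta_k=\sum_{i=0}^{\nu-1}(r_{t+i}-\eta_k)+\widehat V(\omega_k;s_{t+\nu})-\widehat V(\omega_k;s_t)$.
3. $\eta_{k+1}=\eta_k+\beta(r_t-\eta_k)$.
4. $\omega_{k+1}=\mathrm{proj}_{\mathcal B}\big(\omega_k+\beta\delta_k\nabla_\omega\widehat V(\omega_k;s_t)\big)$.
5. $\theta_{k+1}=\theta_k+\alpha g_k$, where $g_k=\delta_k\nabla\bar\mu_{\theta_k}(s_t)\psi_h(X_t)$.

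**Output:** $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

All actions are on-policy, and the trajectory is never reset. The stepsizes will be proportional. Unlike in the source paper, an update occurs only once every $2\tau$ transitions.

## 4 ANALYSIS OF ACTOR-CRITIC WITH MOVING SUPPORT

### 4.1 Assumptions

**Assumption 4.1** (Location policy). Each map $\theta\mapsto\bar\mu_\theta(s)$ is differentiable and $L_\mu$-Lipschitz. For all $v$, the laws of $X$ and $X+v$ are within total variation distance $L_f\|v\|$.

This gives (1) with $L_\pi=L_fL_\mu$. Every bounded unimodal density on $\mathbb R$ qualifies, with $L_f=\sup f$.

**Assumption 4.2** (Uniform ergodicity). For some $C_0>0$ and $\rho\in(0,1)$, we have $d_{TV}(\mathbb P_\theta(s_t\in\cdot\mid s_0=s),\mu_\theta)\le C_0\rho^t$ for all $\theta,s,t$.

**Assumption 4.3** (Regular values). Each $Q_\theta(s,\cdot)$ is $L_Q$-Lipschitz, and $\nabla J$ is $L_J$-Lipschitz.

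The first part is not assumed in the source paper. Since $V_\theta$ is uniformly bounded, it holds whenever $r$ and $\mathcal P$ are Lipschitz in the action, the latter in total variation. The second part is the conclusion of Lemma C.4 of the source paper.

**Assumption 4.4** (Critic).

(a) On $\mathcal B$, $|\widehat V|\le U_v$ and $\|\nabla_\omega\widehat V\|\le L_v$.

(b) There is a Lipschitz map $\theta\mapsto\omega^*(\theta)\in\mathcal B$ with Lipschitz Jacobian and $\|\widehat V(\omega^*(\theta))-V_\theta\|_{L^2(\mu_\theta)}\le\epsilon_{\rm app}\le1$. For some $\lambda>0$ and $\epsilon_{\rm cr}\ge0$, a stationary transition $(s,a,s')$ under any $\pi_\theta$ satisfies, for all $\omega\in\mathcal B$,

$$\Big\langle\omega-\omega^*(\theta),\,\mathbb E\big[(r-J(\theta)+\widehat V(\omega;s')-\widehat V(\omega;s))\nabla_\omega\widehat V(\omega;s)\big]\Big\rangle\le-\lambda\|\omega-\omega^*(\theta)\|^2+\epsilon_{\rm cr}.$$

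These are the properties of a width-$m$ critic used in the source paper (its Assumption 4.3, Lemma C.5 and Eq. (22)), where $\epsilon_{\rm cr}=\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$. We need part (b) only when $\nu=1$.

The noise enters our bounds through two moduli:

$$\Delta_h=\max_i\int\frac{(f(x)-f(x+he_i))^2}{f(x)+f(x+he_i)}\,dx,\qquad \Omega_h=\max_i\sup_{0\le t\le h}\|f(\cdot+te_i)+f(\cdot-te_i)-2f\|_1 .$$

**Proposition 4.5** (Size of the moduli). *Under Assumption 4.1, for $h\le1/4$:*

*(a) $\Delta_h\le2L_fh$ and $\Omega_h\le4L_fh$. This part holds for every $h>0$.*

*(b) If $f(x)\propto(1-x^2)^{p-1}$ on $(-1,1)$ and $1\le p<2$, then $\Delta_h+\Omega_h=\mathcal O(h^p)$.*

*(c) If the Fisher information is finite, meaning $\sqrt f\in H^1(\mathbb R^d)$, then $\Delta_h=\mathcal O(h^2)$.*

*(d) If $f$ is Lipschitz, compactly supported and unimodal on each line parallel to an axis, then $\Delta_h=\mathcal O(h^2\log(1/h))$.*

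### 4.2 Finite-Time Analysis

**Theorem 4.6** (Upper bound). *Suppose Assumptions 4.1–4.3 and 4.4(a) hold. Let $\sigma\in[1,\sqrt T]$ and $b$ satisfy $\sigma^2\ge\Delta_h/h^2$ and $b\ge\Delta_h+\Omega_h$. Take $\alpha=1/(\nu\sigma\sqrt K\log T)$ and $\beta=\alpha/c_0$, with $c_0>0$ a sufficiently small constant. For all large $T$:*

*(a) If $\nu=\tau$, then*

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\widetilde{\mathcal O}(\sigma/\sqrt T)+\mathcal O(b^2). \tag{2}$$

*If also $b^2=\mathcal O(\sigma/\sqrt T)$, then $\mathbb E(J(\theta_0)-J(\hat\theta))_+=\mathcal O(1/\log T)$.*

*(b) If $\nu=1$ and Assumption 4.4(b) holds, then (2) holds with the added term $\mathcal O(\epsilon_{\rm cr}+\sigma^2\epsilon_{\rm app}^2)$.*

Proposition 4.5 turns (2) into the following rates.

- For any admissible $f$, take $h=T^{-1/5}$, $\sigma^2\asymp1/h$ and $b\asymp h$. The rate is $\widetilde{\mathcal O}(T^{-2/5})$.
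- For Beta noise with $p<2$, take $h=T^{-1/(3p+2)}$, $\sigma^2\asymp h^{p-2}$ and $b\asymp h^p$. The rate is $\widetilde{\mathcal O}(T^{-2p/(3p+2)})$.
- In cases (c) and (d), take $h=T^{-1/4}$. The rate is $\widetilde{\mathcal O}(T^{-1/2})$.

With the one-step neural critic and $h=\max\{T^{-1/5},\epsilon_{\rm app}\}$, part (b) gives $\widetilde{\mathcal O}(T^{-2/5})+\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$.

For the lower bound, an **on-policy learner** is any randomized procedure of the following form. It knows $f$ and the initial parameter $\theta_0=0$. Before each of $T$ transitions it deploys any parameter, chosen from the whole history including the current state. It then observes an action drawn from that policy, the reward and the next state. It accesses the mean by **queries**: a query at $\theta$ returns $\bar\mu_\theta(s)$ and $\nabla\bar\mu_\theta(s)$ for all states at once. It makes at most $N$ queries, counting the deployed parameters and its output $\hat\theta$. Memory and other computation are unlimited.

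**Theorem 4.7** (Lower bound). *Let $f$ be supported in $[-1,1]$. Suppose that $c_ft^{p-1}\le f(1-t)\le C_ft^{p-1}$ for $0<t\le1$, where $p\ge1$ and $c_f>0$. Let $T$ be large and $N>T$. For every on-policy learner there is a finite-state instance with $U_r=L_\mu=L_Q=L_J=1$, mixing exactly in two steps, on which with probability at least $3/4$*

$$\|\nabla J(\hat\theta)\|^2\ge\frac{c\,T^{-2p/(2p+3)}}{\log^{12}N}\qquad\text{or}\qquad J(\hat\theta)<J(\theta_0)-\frac1{20}.$$

*If $\theta\mapsto\nabla\bar\mu_\theta(s)$ must also be 1-Lipschitz, the statement holds with exponent $(2p+1)/(2p+3)$.*

The second alternative accounts for learners that make the gradient small by moving to a much worse policy. Call $\theta$ an **$\epsilon$-solution** if $\|\nabla J(\theta)\|^2\le\epsilon$ and $J(\theta)\ge J(\theta_0)-1/20$.

**Corollary 4.8** (Minimax rate). *Fix uniform or truncated Gaussian noise on $[-1,1]$. Consider all instances of Assumptions 4.1–4.3 with $U_r=L_\mu=L_Q=L_J=1$, $C_0=2$ and $\rho=1/2$. For any polynomial query budget $N>T$, the best accuracy $\epsilon$ for which an on-policy learner can guarantee an $\epsilon$-solution with probability $1/2$ is $\widetilde\Theta(T^{-2/5})$.*

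*For uniform noise, a learner that may place one action in every $2\tau$ steps at an endpoint of the support attains $\widetilde{\mathcal O}(T^{-1/2})$.*

## 5 CONCLUSION AND DISCUSSION

For location policies, Lipschitz continuity in total variation suffices for convergence, and the worst-case on-policy exponent is $2/5$. Two gaps remain.

First, the tight instance has a Lipschitz mean, as in the source paper's proposition, and a 1-smooth objective, but the curvature of its mean can be of order $T^{1/5}$. With bounded curvature and uniform noise, we place the optimal exponent only between $2/5$ and $3/5$.

Second, our bounds for Beta noise do not match when $p>1$. They rule out $T^{-1/2}$ for $p<3/2$ and attain it, up to logarithms, for $p\ge2$.

## REFERENCES

Anonymous. Provable convergence of single-timescale neural actor-critic in continuous spaces. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

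A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*, 1965.

S. Bhatt, A. Koppel, V. Krishnamurthy. Policy gradient using weak derivatives for reinforcement learning. arXiv:2004.04843, 2020.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

T. Chen, Y. Sun, W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.

X. Chen, F. Zhang, K. Yan, L. Zhao. Finite-time analysis of actor-critic methods with deep neural network approximation. *ICLR*, 2026.

X. Chen, L. Zhao. On the convergence of continuous single-timescale actor-critic. *ICML*, 2025.

I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

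S. Mohamed, M. Rosca, M. Figurnov, A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR*, 2020.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data. *NeurIPS*, 2020.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

X. Ren, M. Fu. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366, 2025.

J. Shi, Y. Zhou, J. Hwang, M. Titsias, L. Mackey. Gradient estimation with discrete Stein operators. *NeurIPS*, 2022.

C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 1980.

J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

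M. Zhang, M. Erdogdu, A. Garg. Convergence and optimality of policy gradient methods in weakly smooth settings. arXiv:2111.00185, 2021.

# APPENDIX

## A RELATED WORK

**AC and policy gradient methods.** The closest AC analyses are the source paper, Chen & Zhao (2025) and Chen et al. (2026), which study the score-based actor. M. Zhang et al. (2021) weaken boundedness of the score to square integrability. Paczolay et al. (2026) and Cesani et al. (2026) study the optimal complexity of variance-reduced likelihood-ratio methods, and the former explicitly assume a common support. Our critic argument follows Chen et al. (2021). Spacing out Markovian samples is a standard device (Nagaraj et al., 2020).

**Heavy tails.** With gradient noise that has a bounded moment of order $q\in(1,2]$, the optimal rate for the squared gradient is $T^{-2(q-1)/(3q-2)}$ (J. Zhang et al., 2020). Plain SGD is slower for $q<2$ (Fatkhullin et al., 2025). The Beta$(p,p)$ score has only moments of order $q<p$. Our rate is strictly faster for $1<p<2$ because we use the structure of the score as well as its tails.

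**Moving supports.** The bias of the score estimator is well known (Mohamed et al., 2020). Weak derivatives (Bhatt et al., 2020) and boundary integrals (Ren & Fu, 2025) sample from other distributions, and the endpoint estimator in Corollary 4.8 is of this classical kind. For uniform noise, $\psi_h$ is the usual local-average estimator of a boundary value (cf. Stone, 1980). Barker ratios have also served as control variates for discrete gradients (Shi et al., 2022).

**Lower bounds.** Chains of hidden directions come from Nemirovski & Yudin (1983), Carmon et al. (2020) and Arjevani et al. (2023). In our chain, progress determines which actions can be sampled. This prevents earlier data from helping at later stages.

## B ADDITIONAL NOTATIONS

This section defines the functions used in the lower bound. Let $W=30$. Let $n\ge1$ and $\ell\ge8$ be integers with $2Wn\le2^\ell$.

Put $H(t)=\sqrt{1+t_+^2}-1$. For a closed convex set $\mathcal C$, the gradient of $H(\mathrm{dist}(x,\mathcal C))$ is $w/\sqrt{1+\|w\|^2}$, where $w=x-\mathrm{proj}_{\mathcal C}x$. This gradient has norm at most 1 and is 1-Lipschitz.

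For $w\in\mathbb R^\ell$, define

$$S(w)=-\log\sum_ie^{-w_i},\qquad D(w)=\mathrm{dist}(w,[-\ell,\ell]^\ell),\qquad \zeta(w)=\ell H(S(w))-H(D(w)).$$

Call $w$ **open** if all its entries are positive, and **closed** otherwise. Since $S(w)<\min_iw_i$, the term $\ell H(S)$ vanishes near every closed point. The term $H(D)$ is invariant under sign changes.

For $y\in\mathbb R^n$, let $y^\uparrow_j=(y_j-1)_+$, $y^\downarrow_j=(-y_j-1)_+$ and $R_j=\|(y^\uparrow_j,\dots,y^\uparrow_n)\|$. Define

$$G_j(y)=Wj+\arctan y_j+H(R_j),\qquad M(y)=-\log\sum_{j=1}^ne^{-G_j(y)}-H(\|y^\downarrow\|).$$

For $\xi=(\xi_1,\dots,\xi_n)$ with **blocks** $\xi_j\in\mathbb R^\ell$, set $F(\xi)=M(\zeta(\xi_1),\dots,\zeta(\xi_n))$.

## C PRELIMINARY LEMMAS

**Lemma C.1** (Barker weights). *We have $\mathbb E\psi_h(X)=0$, $\mathbb E|\psi_{h,i}(X)|\le2L_f$ and $\mathbb E\psi_{h,i}(X)^2\le2\Delta_h/h^2$. Every bounded $L$-Lipschitz function $\varphi$ satisfies*

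$$\big|\mathbb E[\varphi(X)\psi_{h,i}(X)]-\mathbb E\,\partial_i\varphi(X)\big|\le L(\Delta_h+\Omega_h)/2.$$

**Lemma C.2** (Pathwise policy gradient). *We have*

$$\nabla J(\theta)=\mathbb E_{s\sim\mu_\theta,X}\big[\nabla\bar\mu_\theta(s)\nabla_aQ_\theta(s,\bar\mu_\theta(s)+X)\big].$$

*In particular, $\|\nabla J\|\le L_\mu L_Q$.*

**Lemma C.3** (The chain).

*(a) $\|\nabla F\|\le C\ell$, $\nabla F$ is $C\ell^2$-Lipschitz, and $|F(0)|\le W$.*

*(b) If blocks $k,\dots,n$ are closed, then $F\le Wk$.*

*(c) Suppose block $n$ is closed. Then either $\|\nabla F\|\ge c\ell^{-2}$, or there are $k,i$ with $|F-Wk|\le4$, $|\xi_{k,i}|\le2\ell$ and $\partial F/\partial\xi_{k,i}\ge0$.*

*The constants do not depend on $n$ or $\ell$.*

## D PROOF OF PROPOSITIONS

**Proof of Proposition 4.5.** Fix $i$ and write $f_t=f(\cdot+te_i)$.

(a) Use $(f-f_h)^2/(f+f_h)\le|f-f_h|$ and $\|f-f_t\|_1\le2L_f|t|$.

(b) Points within $2h$ of an endpoint contribute $\mathcal O(h^p)$ to both integrals. At an interior point at distance $y\ge2h$ from the nearest endpoint, both integrands are $\mathcal O(h^2y^{p-3})$. Since $p<2$, this integrates to $\mathcal O(h^p)$.

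(c) The integrand of $\Delta_h$ is at most $2(\sqrt f-\sqrt{f_h})^2$, whose integral is at most $2h^2\|\partial_i\sqrt f\|_2^2$.

(d) Let $L$ be the Lipschitz constant of $f$. Put $w=\log(1+f/(Lh))$ and $u=\max\{f,f_h\}$. Where $u>0$,

$$\frac{|f-f_h|}{f+f_h}\le\frac{\min\{u,Lh\}}{u}\le\frac{2Lh}{u+Lh},\qquad \frac{|f-f_h|}{u+Lh}\le|w-w_h|.$$

So the integrand is at most $2Lh|w-w_h|$. On each line parallel to $e_i$, unimodality gives $\int|w-w_h|\le2h\sup w=\mathcal O(h\log(1/h))$. Integrate over the bounded set of lines that meet the support. □

## E PROOF SKETCH

**Upper bound.** By Lemmas C.1 and C.2, the actor direction has bias $\mathcal O(b)$ and second moment $\widetilde{\mathcal O}(\sigma^2)$. The first absolute moment of $\psi_h$ stays bounded as $h\to0$, so the critic's tracking error is not amplified.

**Lower bound.** Take $p=1$ and ignore logarithms. The mean action advances through $h^{-2}$ stages of length $h$, and passing a stage requires a hidden key. The key is encoded in a reward bump of height and width $h$, which keeps the policy gradient above $h$. Until the key is known, the policy reaches this bump only with the edge of its support, and cannot reach later bumps at all. One transition therefore carries information $\mathcal O(h^3)$ about one key. Finishing takes $h^{-5}$ transitions.

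## F PROOF OF MAIN THEOREMS

### F.1 Proof of Theorem 4.6

Let $\mathbb E_k$ denote expectation given the history at the start of round $k$, and put $\bar g_k=\mathbb E_kg_k$. For large $T$ we have $\beta\le1$, so $|\eta_k|\le U_r$ and $|\delta_k|\le C\nu$. Lemma C.1 gives $\mathbb E_k\|g_k\|^2\le C\nu^2\sigma^2$. By smoothness of $J$,

$$\mathbb E_kJ(\theta_{k+1})\ge J(\theta_k)+\frac\alpha2\Big(\|\nabla J(\theta_k)\|^2+\|\bar g_k\|^2-\|\bar g_k-\nabla J(\theta_k)\|^2\Big)-C\alpha^2\nu^2\sigma^2. \tag{3}$$

The conditional laws of $s_t$ and $s_{t+1}$ are within $T^{-2}$ of $\mu_{\theta_k}$ in total variation.

**Step 1: Long lookahead.** Let $\nu=\tau$. Assumption 4.2 gives, uniformly in $s_t,a_t$,

$$\mathbb E_k[\delta_k\mid s_t,a_t]=Q_{\theta_k}(s_t,a_t)+(\text{terms not involving }a_t)+\mathcal O(T^{-2}).$$

The middle terms contribute nothing to $\bar g_k$, because $\mathbb E\psi_h=0$. Apply Lemma C.1 to $\varphi=Q_{\theta_k}(s_t,\bar\mu_{\theta_k}(s_t)+\cdot)$, and then apply Lemma C.2. This gives

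$$\|\bar g_k-\nabla J(\theta_k)\|\le C(b+T^{-2}).$$

Since $J$ is bounded, summing (3) yields

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C\big((\alpha K)^{-1}+\alpha\tau^2\sigma^2+b^2+T^{-4}\big),$$

which proves (2).

For the second claim, smoothness gives the pathwise bound

$$J(\theta_0)-J(\theta_k)\le\sum_{j<k}\Big(\frac\alpha2\|\bar g_j-\nabla J(\theta_j)\|^2-\alpha\langle\nabla J(\theta_j),g_j-\bar g_j\rangle+\frac{L_J\alpha^2}2\|g_j\|^2\Big).$$

The middle terms are martingale differences, each with second moment at most $C\alpha^2\tau^2\sigma^2$. Hence

$$\mathbb E(J(\theta_0)-J(\theta_k))_+\le C\big(\alpha K(b^2+T^{-4})+\alpha\tau\sigma\sqrt K+\alpha^2\tau^2\sigma^2K\big)=\mathcal O(1/\log T).$$

**Step 2: Critic error.** Let $\nu=1$. Put $\varkappa=L_v^2/\lambda$ and

$$z_k=\big(\omega_k-\omega^*(\theta_k),\ \sqrt\varkappa\,(\eta_k-J(\theta_k))\big).$$

This vector is uniformly bounded. Write $z$ for its first component and $y=\eta_k-J(\theta_k)$. By Assumption 4.4, the inner product of $z_k$ with the stationary mean update direction of $(\omega,\sqrt\varkappa\,\eta)$ is at most

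$$-\lambda\|z\|^2+\epsilon_{\rm cr}+L_v|y|\|z\|-\varkappa y^2\le-\tfrac12\lambda'\|z_k\|^2+\epsilon_{\rm cr},\qquad\lambda'=\min\{\lambda,1\}.$$

The target $(\omega^*,\sqrt\varkappa J)$ has a bounded, Lipschitz Jacobian. Its increment is therefore a bounded linear function of $\alpha g_k$ plus $\mathcal O(\alpha^2\|g_k\|^2)$, and has norm at most $C\alpha\|g_k\|$.

Remove the projection by nonexpansiveness and expand the square. Using $C\|z_k\|\|\bar g_k\|\le\frac12\|\bar g_k\|^2+\frac12C^2\|z_k\|^2$, we get

$$\mathbb E_k\|z_{k+1}\|^2\le(1-\lambda'\beta+C\alpha)\|z_k\|^2+\frac\alpha2\|\bar g_k\|^2+C\big(\beta^2+\alpha^2\sigma^2+\beta\epsilon_{\rm cr}+\beta T^{-2}\big). \tag{4}$$

**Step 3: Coupling.** Up to terms not involving $a_t$, the conditional mean of $\delta_k$ is now $Q_{\theta_k}+\mathcal P(\widehat V(\omega_k)-V_{\theta_k})$. Split the last difference at $\widehat V(\omega^*(\theta_k))$. Bound the first piece by $L_v\|z_k\|$ and use the first moment of $\psi_h$. Use Cauchy–Schwarz for the second piece. As in Step 1, this gives

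$$\|\bar g_k-\nabla J(\theta_k)\|^2\le C\big(\|z_k\|^2+b^2+\sigma^2\epsilon_{\rm app}^2+\sigma^2T^{-2}\big).$$

Insert this bound into (3) and subtract (4). The terms in $\|\bar g_k\|^2$ cancel. The extra multiple of $\|z_k\|^2$ has coefficient $\lambda'\beta-C\alpha$, which is nonnegative for small $c_0$. Telescoping the bounded quantity $J(\theta_k)-\|z_k\|^2$ proves (b). □

### F.2 Proof of Theorem 4.7

**Step 1: The instances.** Set

$$h=c_2T^{-1/(2p+3)},\qquad n=\Big\lfloor\frac{h^{-p-1}}{16W}\Big\rfloor,\qquad T_0=\lfloor c_1h^{-p-2}\rfloor,\qquad \ell=\lceil4\log_2N\rceil.$$

The constant $c_1$ is chosen in Step 4. We then choose $c_2$ small enough that $nT_0\ge T$. For large $T$, we have $n\le T$, $h$ is small and $\ell$ is large.

Fix three functions on $\mathbb R$:

- a smooth cutoff $\Gamma$ with values in $[0,1]$, equal to 1 on $[-4,4]$ and to 0 outside $(-5,5)$;
- the tent $A(t)=(14-|t-7|)_+$, supported on $[-7,21]$;
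- a smooth, nondecreasing, 1-Lipschitz $\Phi$ with $|\Phi|\le1/4$, bounded $\Phi''$, and $\Phi(t)=t$ on $[-1/8,1/8]$.

An instance is specified by keys $u_1,\dots,u_n\in\{\pm1\}^\ell$. For $\theta\in(\mathbb R^\ell)^n$, write $x=\theta/\Lambda$, $\xi_{j,i}=u_{j,i}x_{j,i}$ and $F=F(\xi)$. The scale $\Lambda$ is chosen in Step 2.

A state is $s=(o,i,\chi)\in\{\pm1\}\times\{1,\dots,\ell\}\times\{\pm1\}^n$, and the initial state is fixed. Define

$$\bar\mu_\theta(s)=h\Big[F+\sum_{j=1}^n\chi_j\,\Gamma(F-Wj)\tanh(x_{j,i}/\ell)\Big], \tag{5}$$

$$\bar r(s,a)=\Phi(h^pa)+\ell^{-3}h\sum_{j=1}^n\chi_ju_{j,i}\,A\Big(\frac{a-1}h-Wj\Big). \tag{6}$$

Each sum has at most one nonzero term. Thus $|\bar\mu_\theta(s)/h-F|\le1$, $|\bar r|\le1/2$, and $\bar r$ is 1-Lipschitz in $a$.

The reward is $r(s,a)=o$. In the next state, $o'$ has mean $\bar r(s,a)$, and $(i',\chi')$ is independent and uniform. Neither (5) nor (6) involves $o$, so the chain is stationary after two steps. Moreover,

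$$J(\theta)=\mathbb E_{i,\chi,X}\,\bar r(s,\bar\mu_\theta(s)+X),\qquad Q_\theta(s,a)=o+\bar r(s,a)-2J(\theta).$$

Hence we may take $U_r=L_Q=1$.

**Step 2: Regularity.** Let $\bar A(v)=h^{-p}\,\mathbb EA(v-(1-X)/h)$. For $|v|\le6$,

$$\bar A'(v)=h^{-p}\,\mathbb P\big(1-X<h(v+7)\big).$$

By the hypothesis on $f$, this derivative lies in $[c,C]$ and is $C$-Lipschitz on $[-6,6]$. For $w\in\mathbb R^\ell$, define

$$Y(v,w)=\frac1{2\ell}\sum_{i=1}^\ell\Big[\bar A\big(v+\Gamma(v)\tanh\tfrac{w_i}\ell\big)-\bar A\big(v-\Gamma(v)\tanh\tfrac{w_i}\ell\big)\Big].$$

This function vanishes for $|v|\ge5$, so only the values of $\bar A$ on $[-6,6]$ matter. Its gradient is bounded by $C$ and is $C$-Lipschitz. Also,

$$\partial_{w_i}Y(v,w)\ge c\ell^{-2}\qquad\text{if }|v|\le4\text{ and }|w_i|\le2\ell. \tag{7}$$

Consider the contribution to $J$ of term $j$ in (6). If $|F-Wj|\ge5$, the mean (5) does not involve $\chi_j$, so the term averages to zero. Otherwise, only term $j$ of (5) can be nonzero. Averaging over $X,\chi_j,i$ and using the oddness of $\tanh$ gives

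$$J(\theta)=\mathbb E\,\Phi\big(h^p(\bar\mu_\theta(s)+X)\big)+\ell^{-3}h^{p+1}\sum_{j=1}^nY(F-Wj,\xi_j). \tag{8}$$

We now apply Lemma C.3(a), viewing each function as a function of $x$. The gradient of $\bar\mu$ is bounded by $Ch\ell$ and is $Ch\ell^2$-Lipschitz. The gradient of $J$ is $Ch^{p+1}\ell^2$-Lipschitz.

For a large constant $C_1$, the choice $\Lambda=C_1\ell h$ therefore allows $L_\mu=L_J=1$. The choice $\Lambda=C_1\ell\sqrt h$ does too, and also makes $\nabla_\theta\bar\mu$ 1-Lipschitz.

**Step 3: Points with the last block closed.** Suppose block $n$ of $\xi$ is closed, so that $F\le Wn$.

If $F<-Wn$, then (8) gives $J(\theta)\le-1/16+\mathcal O(h)$. Since $J(0)=\mathcal O(h)$, we have $J(\theta)<J(0)-1/20$.

Otherwise $|F|\le Wn$, and every action satisfies $|h^pa|\le1/16+2h^p<1/8$. Near $\theta$, the first term of (8) then equals $h^{p+1}F+h^p\mathbb EX$. Hence

$$h^{-p-1}\nabla_\xi J=(1+\ell^{-3}\partial_vY)\nabla F+\ell^{-3}\nabla_wY.$$

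The $Y$ terms refer to the unique $j$ with $|F-Wj|<5$, with $\nabla_wY$ placed in block $j$. They are absent if there is no such $j$. For large $\ell$, the coefficient of $\nabla F$ is at least $1/2$.

In the first case of Lemma C.3(c), the norm of this vector is at least $c\ell^{-2}-C\ell^{-3}$. In the second case, its $(k,i)$ entry is at least $c\ell^{-5}$ by (7). In both cases,

$$\|\nabla_\theta J\|\ge c\,h^{p+1}\ell^{-5}/\Lambda .$$

The two choices of $\Lambda$ give $\|\nabla J\|^2\ge ch^{2p}\ell^{-12}$ and $\|\nabla J\|^2\ge ch^{2p+1}\ell^{-12}$. These are the claimed bounds. It remains to show that the output has block $n$ closed with probability at least $3/4$.

**Step 4: Information about the keys.** Draw the keys independently and uniformly. The *time* of a query is the number of transitions completed before it. Call a query *early for $j$* if its block $j$ is open and its time is at most $jT_0$. Let $\mathcal E_k$ be the event that some query is early and that the first such query is early for $k$.

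Define a reference experiment $\mathbb P^{(k)}$ by deleting term $k$ from (6) and deleting $\ell H(S(\xi_k))$ from $\zeta(\xi_k)$. In this experiment, nothing the learner observes depends on $u_k$. A given query opens block $k$ for at most one value of $u_k$. Therefore

$$\mathbb P^{(k)}(\mathcal E_k)\le N2^{-\ell}.$$

Stop both experiments at the first early query, before it is answered, or just before transition $kT_0+1$, whichever comes first. The keys and the stopped history determine $\mathcal E_k$. Every answered query has block $k$ closed, so its answer is the same in both experiments. The two stopped laws differ only in the conditional means of the signs $o'$.

Consider transition number $t\ge1$ in the stopped history. Its deployed parameter is a query that was not early.

- If $t\le(k-1)T_0$, blocks $k-1,\dots,n$ are closed. Lemma C.3(b) gives $(a-1)/h-Wk\le1-W<-7$. So term $k$ of (6) vanishes.
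- If $(k-1)T_0<t\le kT_0$, blocks $k,\dots,n$ are closed. Then $(a-1)/h-Wk\le1-(1-X)/h$. So term $k$ vanishes unless $1-X<8h$, an event of conditional probability at most $Ch^p$.

When the two means differ, they differ by at most $14h$ and both lie in $[-1/2,1/2]$. The chi-square divergence of the two laws of $o'$ is then at most $Ch^2$.

Let $Z$ be the likelihood ratio of the keys and stopped history with respect to $\mathbb P^{(k)}$. Successive conditioning gives

$$\mathbb E^{(k)}Z^2\le(1+Ch^{p+2})^{T_0}\le3$$

when $c_1$ is small enough. By Cauchy–Schwarz,

$$\sum_{k=1}^n\mathbb P(\mathcal E_k)\le n\sqrt{3N2^{-\ell}}\le\sqrt{3/N}\le\tfrac14 .$$

The output is a query of time at most $T\le nT_0$. If no query is early, its block $n$ is closed. This has probability at least $3/4$ on average over the keys, and hence for some fixed choice of keys. □

### F.3 Proof of Corollary 4.8

Both noise laws satisfy Assumption 4.1 and the hypothesis of Theorem 4.7 with $p=1$. Exact mixing in two steps allows $C_0=2$ and $\rho=1/2$. This gives the lower bound. For the upper bound, apply Markov's inequality to both conclusions of Theorem 4.6(a) with $h=T^{-1/5}$.

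For the last claim, replace the designated noise $X_t$ in each round by a fair sign $\varsigma$, and replace $\psi_h(X_t)$ by $\varsigma$. For uniform $X$ and Lipschitz $\varphi$,

$$\mathbb E[\varphi(\varsigma)\varsigma]=\tfrac12(\varphi(1)-\varphi(-1))=\mathbb E\varphi'(X).$$

Also $\mathbb E\varsigma=0$ and $|\varsigma|=1$. Step 1 of Appendix F.1 therefore applies with $b=0$ and $\sigma=1$. □

## G PROOF OF PRELIMINARY LEMMAS

**Proof of Lemma C.1.** A subscript $t$ denotes the shift of the argument by $te_i$. Define the harmonic mean

$$\tilde f=\frac{2ff_h}{f+f_h}=\frac{f+f_h}2-\frac{(f-f_h)^2}{2(f+f_h)}.$$

Then $f\kappa_{he_i}=f-\tilde f$ and $f\kappa_{-he_i}=f-\tilde f_{-h}$. Thus $f\psi_{h,i}=(\tilde f_{-h}-\tilde f)/h$, which integrates to zero.

Since $\kappa_{-v}(x+v)=-\kappa_v(x)$, for $j=1,2$ we have

$$\mathbb E|\kappa_{he_i}(X)|^j+\mathbb E|\kappa_{-he_i}(X)|^j=\int(f+f_h)|\kappa_{he_i}|^j.$$

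The right side is at most $2L_fh$ for $j=1$ and at most $\Delta_h$ for $j=2$. This proves both moment bounds.

Finally,

$$\mathbb E[\varphi\psi_{h,i}]=\int\frac{\varphi_h-\varphi}h\,\tilde f=\int\partial_i\varphi\cdot\frac1h\int_0^h\tilde f_{-t}\,dt .$$

Use the second expression for $\tilde f$. Its first term averages to $(2h)^{-1}\int_0^h(f_t+f_{-t})\,dt$, which is within $\Omega_h/2$ of $f$ in $L^1$. Its second term has $L^1$ norm at most $\Delta_h/2$. □

**Proof of Lemma C.2.** Let $\bar Q(s,v)=\mathbb EQ_\theta(s,v+X)$. Since $X$ has a density, Rademacher's theorem and dominated convergence give $\nabla_v\bar Q=\mathbb E\nabla_aQ_\theta(s,v+X)$. The Bellman equation and the invariance of $\mu_{\theta'}$ give

$$J(\theta')-J(\theta)=\mathbb E_{s\sim\mu_{\theta'}}\big[\bar Q(s,\bar\mu_{\theta'}(s))-\bar Q(s,\bar\mu_\theta(s))\big].$$

The integrand is at most $L_QL_\mu\|\theta'-\theta\|$ in absolute value. For every $t$,

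$$d_{TV}(\mu_{\theta'},\mu_\theta)\le2C_0\rho^t+tL_fL_\mu\|\theta'-\theta\|,$$

so this distance tends to zero as $\theta'\to\theta$. Replacing $\mu_{\theta'}$ by $\mu_\theta$ therefore costs $o(\|\theta'-\theta\|)$. Dominated convergence finishes the proof. □

**Proof of Lemma C.3.**

(a) The gradient of $\zeta$ is bounded by $2\ell$ and is $C\ell$-Lipschitz. Both $R_j$ and $\|y^\downarrow\|$ are distances to convex sets, so each $\nabla G_j$ is bounded by 2 and is 2-Lipschitz. With probability weights $q_j\propto e^{-G_j}$,

$$\nabla M=\sum_jq_j\nabla G_j+\frac{y^\downarrow}{\sqrt{1+\|y^\downarrow\|^2}}. \tag{9}$$

The weights are $C$-Lipschitz as a map into $\ell^1$. So $\nabla M$ is bounded by 3 and is $C$-Lipschitz. The map $\xi\mapsto(\zeta(\xi_j))_j$ has a block-diagonal Jacobian, and the chain rule gives both bounds. Also $F(0)=-\log\sum_je^{-Wj}\in[W-1,W]$.

(b) Write $y_j=\zeta(\xi_j)$. A closed block has $y_j\le0$. Hence $R_k=0$ and $F\le G_k\le Wk$.

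(c) **Step 1: Flat blocks.** Let $\gamma=1/(10\ell)$, and call $w$ *flat* if $\|\nabla\zeta(w)\|\le\gamma$. We claim that a flat $w$ has $|\zeta(w)|\le1$, and has an index $i$ with $|w_i|\le2\ell$ and $\partial_i\zeta(w)\ge0$.

Let $w_i$ be a smallest entry. The vector $\nabla S$ is a probability vector with $\partial_iS\ge1/\ell$. If $w_i>\ell$, then $S\ge\ell-\log\ell\ge1$, and so $\|\nabla\zeta\|\ge\sqrt{\ell/2}-1>\gamma$. Thus $w_i\le\ell$.

It follows that $\partial_i[H(D)]\le0$, and therefore $\gamma\ge\partial_i\zeta\ge H'(S)\ge0$. Consequently $H'(D)\le\gamma+\ell\gamma\le1/5$. These bounds give $S_+\le2\gamma$ and $D\le1$, which prove the claim.

**Step 2: Locating the weight.** Let $I$ be the set of non-flat blocks. Then

$$\|\nabla F\|\ge\gamma\|(\nabla M)_I\|.$$

By Step 1, $y^\uparrow$ and $y^\downarrow$ are supported in $I$. Every summand of (9) is entrywise nonnegative. If $\|y^\downarrow\|\ge1$, then $\|(\nabla M)_I\|\ge1/\sqrt2$, and we are done. So assume $\|y^\downarrow\|<1$.

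Since $R_n=0$, there is a least $k$ with $R_k\le1$. It satisfies $|G_k-Wk|\le2$. For $j>k$ we have $q_j\le e^{4-W(j-k)}$. If $R_j>2Wn$, then $q_j\le e^{2-Wn}$. These two groups of indices have total weight less than $1/2$. So either the indices with $1<R_j\le2Wn$ have total weight at least $1/4$, or $q_k\ge1/4$.

**Step 3: Weight before $k$.** In the first case, cover $(1,2Wn]$ by at most $\ell$ dyadic intervals. The indices with $R_j$ in one such interval have weight at least $1/(4\ell)$. Let $j_1$ be the least of them, and put

$$w=(0,\dots,0,y^\uparrow_{j_1},\dots,y^\uparrow_n)/R_{j_1}.$$

This is a nonnegative unit vector supported in $I$. Each index $j$ in the group satisfies

$$\langle\nabla G_j,w\rangle\ge H'(R_j)\,R_j/R_{j_1}\ge1/3.$$

Thus $\|(\nabla M)_I\|\ge1/(12\ell)$, and $\|\nabla F\|\ge c\ell^{-2}$.

**Step 4: Weight at $k$.** If $q_k\ge1/4$, then $F=G_k+\log q_k-H(\|y^\downarrow\|)$ lies within 4 of $Wk$. Also $|y_k|\le2$, so the arctangent term gives $\partial_kM\ge1/20$.

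If $k\in I$, then $\|\nabla F\|\ge\gamma/20$. Otherwise block $k$ is flat. Step 1 then supplies an index $i$ with $|\xi_{k,i}|\le2\ell$ and $\partial F/\partial\xi_{k,i}=\partial_kM\,\partial_i\zeta(\xi_k)\ge0$. □
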